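# Uniform Lotteries for Indivisible Goods and Chores: Necessary Proportionality up to One Item Can Force Linear Envy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lotteries that allocate $m$ indivisible goods, or $m$ indivisible chores, to $n$ agents with ordinal preferences and fixed entitlements. A lottery is *uniform* if each agent receives each item with probability equal to her entitlement. Vishwa Prakash and Nimbhorkar showed that there is always a uniform lottery whose outcomes are weighted necessarily proportional up to one item (WSD-PROP1).

We show that this guarantee can force envy of the largest possible order. For every $n\ge3$ and almost every entitlement vector, there are rankings on which *every* such lottery has expected envy $\Omega(m)$ under some consistent 0/1 valuation. One such vector is $(3/11,4/11,4/11)$. For $n\ge 9$ we prove a bound of $\Omega(\sqrt m)$ for every entitlement vector, including equal entitlements.

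The linear bound disappears when a second item is allowed. For every $p\ge1$, we construct a uniform lottery whose outcomes are necessarily proportional up to $p$ items and have envy $O(p\,m^{2/(p+1)})$.

## 1 Introduction

Indivisible items usually cannot be divided in an exactly fair way. A common remedy is a lottery that is exactly fair in expectation (*ex-ante*) and approximately fair in each outcome (*ex-post*). If the agents report only rankings, these guarantees should hold under all additive valuations consistent with the rankings.

The simplest ex-ante fair rule gives every item to agent $i$ with probability equal to her entitlement $\alpha_i$. Such a *uniform* lottery is ex-ante envy-free, and nobody can gain in expectation by misreporting. These are also the only probabilities that are ex-ante proportional regardless of the reports, since any item may be the only one that matters to an agent.

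The designer is still free to correlate the items. Vishwa Prakash and Nimbhorkar [1] use this freedom in their Uniform Lottery Algorithm, which decomposes a fractional matching so that every outcome is WSD-PROP1. The same freedom can instead be used to keep ex-post envy low. Even independent draws give expected envy $O(\sqrt m)$, and discrepancy methods give $O(\log m)$.

We ask whether the result of [1] can be improved to provide both guarantees, either by a better decomposition or by an entirely different uniform lottery. For almost all entitlements of three or more agents, we show that not even $o(m)$ envy can be added.

### 1.1 Our Contributions

All results hold both for goods and for chores. Envy is measured with item values in $[0,1]$. Hidden constants may depend on the entitlement vector unless we say otherwise.

- **Linear envy.** Suppose that three agents have entitlements whose denominators all exceed $7/w$, where $w$ is their total entitlement. An irrational number counts as having infinite denominator. Then, on suitable rankings, every uniform ex-post WSD-PROP1 lottery has expected envy $\Omega(m)$ (Corollary 3.6).

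- **Polynomial envy for all entitlements.** With no condition on the entitlements, the bound is $\Omega(\sqrt m)$ for $n\ge9$ and $\Omega(m^{1/6})$ for $n\ge5$ (Corollary 3.6).

- **The Uniform Lottery Algorithm.** For every entitlement vector with $n\ge3$, the algorithm of [1] has worst-case expected envy $\Omega(m)$, whichever decomposition it uses (Theorem 3.5(b)).

- **One item is the threshold for linear envy.** Every instance has a uniform lottery that is ex-post necessarily proportional up to $p$ items and has envy $O(p\,m^{2/(p+1)})$ in every outcome (Theorem 4.2). For $p=2$ this is $O(m^{2/3})$.

### 1.2 Related Work

The closest earlier lower bound that we know is due to Bu and Tao [2]. They give an instance with three equally entitled agents and four goods in which no uniform lottery is ex-post envy-free up to one item (EF1). Their proof uses the fact that an ex-post lower bound equal to the mean must hold with equality. Our tight ranks are an approximate form of this idea. They also show that, with equal entitlements and known cardinal valuations, a uniform lottery can keep envy bounded in terms of $n$ alone. Share guarantees of truthful lotteries are studied in [3].

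Non-uniform probabilities avoid our bounds. For goods, eating algorithms give ex-ante envy-freeness with ex-post EF1 [4]. Their weighted versions combine ex-post proportionality up to one item with envy-freeness up to one transfer [5, 6].

For a fixed number of permutations, prefix discrepancy is $O(\log m)$, as shown by Bohus [7]. This is tight for three permutations [8], and Franks [9] proves a root-mean-square bound of $\Omega(\sqrt{\log m})$ for six. So discrepancy alone cannot account for polynomial envy.

Our lower bound repeats the integer rounding step of Gomory–Chvátal cuts [10]. Our upper bound combines the slots of [1], which go back to Shmoys and Tardos [11], with the block equations of Bohus. Long alternating paths are a known obstacle to rounding matchings under side constraints. Chekuri, Vondrák and Zenklusen [12] handle them by giving up a small part of the matching. We must allocate every item with exact probabilities, so we shorten the paths in a different way.

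## 2 Preliminaries

There are $n\ge2$ agents $1,\dots,n$, with positive entitlements $\alpha_i$ that sum to $1$. The set $B$ consists of $m$ goods or of $m$ chores. As in [1], the ranking $\pi_i$ of agent $i$ starts with her best good or her heaviest chore. A *prefix* of $\pi_i$ is the set of items in its first few ranks, and an *interval* is a difference of two prefixes.

**Valuations.** An additive utility or disutility function is *$\pi_i$-respecting* if its item values are non-negative and non-increasing along $\pi_i$. It is *normalized* if these values are at most $1$. Such a function is a non-negative combination of indicator functions of prefixes of $\pi_i$. If it is normalized, the coefficients sum to at most $1$.

**Allocations and lotteries.** An allocation $X=(X_1,\dots,X_n)$ is a partition of $B$. A fractional allocation is a non-negative matrix $x=(x_{i,b})$ with $\sum_i x_{i,b}=1$ for all $b$. We write $x_i(S)=\sum_{b\in S}x_{i,b}$. A lottery over allocations is *uniform* if $\Pr[b\in X_i]=\alpha_i$ for all $i$ and $b$.

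**Surplus.** The sign $\pm$ means $+$ for goods and $-$ for chores. Put $\beta_j=\pm\alpha_j$. The *surplus* of agent $j$ on a set $S$ is
$$d_j(S)=\pm\big(|X_j\cap S|-\alpha_j|S|\big).$$
It is additive in $S$, and
$$\sum_j d_j(S)=0,\qquad d_j(S)\in\mathbb Z-\beta_j|S|. \tag{1}$$
Under a uniform lottery, $\mathbb E\,d_j(S)=0$.

### 2.1 Fairness Notions

**Definition 2.1 (WSD-PROP$p$).** An allocation is WSD-PROP$p$ if the following holds for every agent $i$ and every $\pi_i$-respecting $v$. For goods, adding at most $p$ goods to $X_i$ gives value at least $\alpha_iv(B)$. For chores, removing at most $p$ chores from $X_i$ gives disutility at most $\alpha_iv(B)$.

For $p=1$, the next lemma restates the characterization in [1].

**Lemma 2.2.** *An allocation is WSD-PROP$p$ if and only if $d_i(P)\ge-p$ for every agent $i$ and every prefix $P$ of $\pi_i$.*

*Proof.* For necessity, let $v$ be the indicator of $P$.

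For sufficiency with goods, form $Y$ by adding to $X_i$ the $p$ best missing goods, or all of them if fewer are missing. Then $|Y\cap P|=\min(|P|,|X_i\cap P|+p)\ge\alpha_i|P|$ for every prefix $P$. With chores, remove the $p$ heaviest chores of $X_i$ in the same way. Then $|Y\cap P|=\max(0,|X_i\cap P|-p)\le\alpha_i|P|$. Non-negative combinations of these inequalities give the claim. ∎

We call a WSD-PROP1 allocation *strict* if $d_i(P)>-1$ for all such $i$ and $P$. This also follows if the variant of PROP1 with strict inequalities (see [13]) is required for all respecting valuations.

**Definition 2.3 (Envy).** Let $v$ be normalized and $\pi_i$-respecting. The *envy* of $i$ towards $j$ under $v$ is the positive part of
$$\pm\left(\frac{v(X_j)}{\alpha_j}-\frac{v(X_i)}{\alpha_i}\right).$$
For a lottery $R$, let $\operatorname{env}(R)$ be the largest expected envy over all $i$, $j$ and $v$.

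Here the valuation is fixed before the lottery is drawn. By convexity, the maximum is attained at a 0/1 valuation.

Envy never exceeds $m/\alpha_{\min}$. If it can always be eliminated by adding or removing $\kappa$ items, then $\operatorname{env}(R)\le\kappa/\alpha_{\min}$. Our lower bounds therefore also apply to $\kappa$ in "ex-post necessarily envy-free up to $\kappa$ items".

**Lemma 2.4.** *Let $R$ be uniform and let $P$ be a prefix of any agent's ranking. Then $\mathbb E|d_j(P)|\le4\operatorname{env}(R)$ for every $j$.*

*Proof.* Let $P$ be a prefix of $\pi_i$, and put $D_l=d_l(P)/\alpha_l-d_i(P)/\alpha_i$. The envy of $i$ towards $l$ under the indicator of $P$ is $D_l^+$. Since $\mathbb ED_l=0$, we have $\mathbb E|D_l|\le2\operatorname{env}(R)$. By (1), $d_j(P)/\alpha_j=D_j-\sum_l\alpha_lD_l$. The claim follows from the triangle inequality. ∎

### 2.2 Matchings

**The slot graph.** Let $x$ be a fractional allocation with $f$ entries in $(0,1)$. For each agent $i$, place her fractional entries end to end on $[0,\infty)$ in the order $\pi_i$, and cut at the integers. The unit intervals that are used are her *slots*. Join each slot to each item that it overlaps, and let the length of the overlap be the edge weight. Fill every incomplete last slot by an edge to one common dummy item.

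This bipartite graph has at most $2f$ edges. The *load* of a vertex is the total weight of its edges. Slots and real items have load $1$, so the dummy has integer load.

Any new weights in $[0,1]$ that preserve the item loads define a new fractional allocation $x'$, with the integral entries of $x$ unchanged.

**Lemma 2.5.** *Let $c\geq 0$. Suppose that, for every $\ell$, the new total load of the first $\ell$ slots of agent $i$ is within $c$ of $\ell$. Then every prefix $P$ of $\pi_i$ satisfies*
$$\lfloor x_i(P)\rfloor-c\ \le\ x_i'(P)\ \le\ \lceil x_i(P)\rceil+c.$$

*Proof.* Let $u$ be the sum of the fractional entries of $i$ in $P$, so that $x_i(P)-u$ is an integer. Her first $\lfloor u\rfloor$ slots are adjacent only to items of $P$. None of her slots after the first $\lceil u\rceil$ is adjacent to an item of $P$. ∎

Apart from its treatment of dummies, the Uniform Lottery Algorithm of [1] decomposes the slot graph of $x_{i,b}=\alpha_i$ into integral matchings. By Lemma 2.5 with $c=0$, every outcome has $|d_i(P)|<1$ on the prefixes of $\pi_i$. In particular, every outcome is strict. For two agents, (1) then gives bounded envy, so lower bounds need $n\ge3$.

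## 3 Lower Bounds on Envy via Tight Ranks

In this section we construct rankings on which proportionality forces many small imbalances to have the same sign. We first identify ranks at which an agent has almost no slack. We then build the rankings around these ranks. A simple example shows the effect for the algorithm of [1].

**Example 3.1.** Let $\alpha=(\frac12,\frac14,\frac14)$. Split $m=4K$ items into pairs $H_1,L_1,\dots,H_K,L_K$, and take the rankings
$$\pi_1:\ H_1\cdots H_K\,L_1\cdots L_K,\qquad \pi_2:\ L_1H_2\,L_2H_3\cdots L_KH_1,\qquad \pi_3:\ H_1L_1\cdots H_KL_K.$$
The algorithm gives agent 1 one item of every pair. It gives agent 2 one item of every $L_t\cup H_{t+1}$ (indices modulo $K$), and agent 3 one item of every $H_t\cup L_t$.

If agent 2 has an item of $H_t$, then agent 3 has an item of $L_t$, and so agent 2 has an item of $H_{t+1}$. Hence one of these two agents receives half of $\bigcup_tH_t$, and the other receives none of it. Under the indicator of this set, agent 1 has envy $m/2$ towards one of them in every outcome.

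A general WSD-PROP1 lottery need not respect the slots, so the full result needs a different construction.

**Parameters.** Fix $n\ge3$ and the entitlements. Let $q_j$ be the denominator of $\alpha_j$ in lowest terms. If $\alpha_j$ is irrational, put $q_j=\infty$ and $1/q_j=0$. Note that $1/q_j\le\alpha_j$. We treat two settings together.

**(a)** All WSD-PROP1 allocations are *admissible*, $\lambda_j=1/q_j$, and $r\ge1$ is an integer with
$$\sum_{j=1}^n\frac1{q_j}\ <\ r\left(1-\frac2{q_1}-\frac1{q_2}-\frac1{q_3}\right). \tag{2}$$

**(b)** Only strict allocations are *admissible*, $\lambda_j=0$, and $r=1$.

For $\varepsilon\in(0,1)$, define
$$h=1-\frac1{q_1}-2\varepsilon,\qquad \sigma_1=\sum_{j}\lambda_j+r(\lambda_1+\lambda_2+\lambda_3)+(n+3r)\varepsilon,\qquad \sigma_{\ell+1}=\sigma_\ell-h.$$
In both settings we can fix $\varepsilon$ so small that $h>0$ and $\sigma_{r+1}<0$.

**Lemma 3.2.** *There are a set $Z\subseteq\mathbb Z$, an integer $g$, and integers $0\le o_j<g$, all independent of $m$ and of the rankings, with the following properties.*

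1. *Any $g$ consecutive integers include an element of $Z$.*
2. *If $P$ is a prefix of $\pi_j$ with $|P|\in o_j+Z$, then $d_j(P)\ge-\lambda_j-\varepsilon$ in every admissible allocation.*
3. *Modulo $1$, the numbers $0,\beta_1,\dots,(g-1)\beta_1$ meet every closed arc of length $1/q_1+\varepsilon$.*

*Proof.* Let $Q$ be the product of the finite $q_j$. Let $Z$ consist of the multiples $z$ of $Q$ such that every $\beta_jz$ is at distance less than $\varepsilon/3$ from an integer.

The torus $(\mathbb R/\mathbb Z)^n$ is compact. So there is a finite set of multiples $z'$ of $Q$ such that, for each multiple $z$ of $Q$, some $z'\beta$ is at distance less than $\varepsilon/3$ from $z\beta$ in every coordinate. Then $z-z'\in Z$. Hence $Z$ has bounded gaps.

We choose $o_j\geq 0$ as follows, using (1) in each case.

- If $\alpha_j$ is irrational, let $\beta_jo_j$ have fractional part in $(\varepsilon/3,2\varepsilon/3)$. Then $d_j(P)\in\mathbb Z-\theta$ for some $0<\theta<\varepsilon$. So $d_j(P)\ge-1$ implies $d_j(P)\ge-\theta$.
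- If $\alpha_j$ is rational in setting (a), let $\beta_jo_j\equiv1/q_j \pmod 1$. The same argument applies with $\theta=1/q_j$.
- If $\alpha_j$ is rational in setting (b), let $o_j=0$. Then $d_j(P)$ is an integer greater than $-1$.

Finally, the multiples of $\beta_1$ modulo $1$ are either dense or spaced $1/q_1$ apart. So every sufficiently large $g$ works. ∎

We call the ranks in $o_j+Z$ *tight* for agent $j$.

**Lists.** Let $m$ be large. Put $M=7grK^r$, where $K$ is the largest integer such that $(r+1)M+g\le m$. Thus $K=\Theta(m^{1/r})$.

Each ranking is assembled from *lists*. A list starts after a prescribed rank, and items appended to it take the next free ranks.

- Each agent $i\in\{1,2,3\}$ has a *side list* of each level $\ell=1,\dots,r$. It starts after rank $(\ell-1)M$.
- Agents 2 and 3 each have a *main list* starting after rank $rM$. The main list of agent 1 starts after rank $rM+\rho$, where $0\le\rho<g$ is chosen below.
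- Each agent $j\ge4$ has only a main list. It starts after rank $o_j$.

We will create at most $M$ items and append each of them to exactly one list of every agent, so the lists never collide. At the end we add items to bring the total to $m$. Each agent places these arbitrarily in her empty ranks.

**Stages.** Indices of the agents $1,2,3$ are taken modulo $3$. A *stage* $s$ of level $\ell$ creates items, each of which has a *type*. A type is a one- or two-element subset of $\{1,2,3\}$. Let $U_i(s)$ be the set of items of $s$ whose type contains $i$.

Agent $i\le3$ puts the items of $U_{i+1}(s)$ in her side list of level $\ell$. All other placements are in main lists. The stage runs in three steps.

1. *Opening.* Each agent $i\le3$ appends the items of $U_i(s)$ to their lists.
2. If $\ell\ge2$, then $K$ stages of level $\ell-1$ run one after another. These are the *children* of $s$.
3. *Closing.* Every agent appends the items of $s$ that she has not yet placed.

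The whole construction consists of $K$ successive stages of level $r$. We regard them as the children of a *root* of level $r+1$, which has no items.

For a list $\Lambda$, let $S_\Lambda$ be the prefix of its owner's final ranking that ends just before $\Lambda$ starts. Given an allocation, define
$$\Gamma(\text{root})=\sum_\Lambda d_{\text{owner}(\Lambda)}(S_\Lambda),\qquad \Gamma(s)=\Gamma(\text{parent of }s)+\sum_{i=1}^3d_i(U_i(s)). \tag{3}$$
By (1), the residue of $\Gamma(s)$ modulo $1$ depends only on the sizes of these sets, and not on the allocation. A stage or root $s$ of level $\ell+1\ge2$ is *aligned* if this residue has a representative in
$$\left[-\sigma_\ell-\tfrac1{q_1}-2\varepsilon,\ -\sigma_\ell-\varepsilon\right]. \tag{4}$$

**Numbers of items.** Choose $\rho$ so that the root is aligned, which is possible by Lemma 3.2(3).

At an opening, the side list of agent $i$ receives exactly the items of type $\{i,i+1\}$. Her main list receives those of types $\{i\}$ and $\{i-1,i\}$. By Lemma 3.2, we can therefore make the following choices for each stage, in this order, with every number less than $g$.

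- If the stage has level 1, first append new *filler* items to all main lists, so that the main list of every agent $j\ge4$ ends at a tight rank. These lists all have the same length, so it is enough to bring that length into $Z$.
- For each $i\le3$, choose the number of items of type $\{i,i+1\}$ so that her side list of this level ends at a tight rank after the opening.
- If the stage has level 1, choose for each $i\le3$ the number of items of type $\{i\}$ so that her main list ends at a tight rank after the opening.
- If the stage has level at least 2, choose the number of items of type $\{1\}$ so that the stage is aligned. Use no items of types $\{2\}$ and $\{3\}$.

There are at most $rK^r$ stages. Each creates fewer than $7g$ items, including fillers, so at most $M$ items are created.

The construction has two useful properties.

**Proposition 3.3.** *In every admissible allocation, $\Gamma(s)\ge-\sigma_1$ for every stage $s$ of level 1.*

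*Proof.* Consider the moment just after $s$ opens. Exactly one stage $s_\ell$ of each level $\ell\le r$ is open, and $s_1=s$. Let $C$ consist of the fillers so far and the items of all closed stages.

The lists of an agent $j\ge4$ contain exactly $C$. The lists of an agent $i\le3$ contain exactly the disjoint union of $C,U_i(s_1),\dots,U_i(s_r)$.

Let $P_\Lambda$ be the prefix of the owner's final ranking that ends where $\Lambda$ ends at this moment. Then $P_\Lambda\setminus S_\Lambda$ is the current content of $\Lambda$. Since $\sum_jd_j(C)=0$,
$$\sum_\Lambda d_{\text{owner}(\Lambda)}(P_\Lambda)=\Gamma(\text{root})+\sum_{\ell=1}^r\sum_{i=1}^3d_i(U_i(s_\ell))=\Gamma(s).$$

Every list now ends at a tight rank, because the side lists of level $\ell$ have not changed since $s_\ell$ opened. Applying Lemma 3.2(2) to all $n+3r$ lists gives the claim. ∎

**Proposition 3.4.** *Let $R$ be uniform, and let $s$ have level at least 2. Put $W(s)=\sum_{s'}(\Gamma(s')-\Gamma(s))$, where $s'$ ranges over the children of $s$. Then $\mathbb E|W(s)|\le24\operatorname{env}(R)$.*

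*Proof.* By (3), $W(s)=\sum_{i=1}^3d_{i+1}(J_i)$, where $J_i=\bigcup_{s'}U_{i+1}(s')$. The children of $s$ are consecutive stages of one level. So $J_i$ occupies consecutive ranks in a side list of agent $i$, and is an interval of $\pi_i$. Apply Lemma 2.4 to the six prefixes involved. ∎

We can now prove the main result.

**Theorem 3.5.** *Fix $n\ge3$ and positive entitlements, and consider either goods or chores. In each case below there is a constant $c>0$ such that the statement holds for all sufficiently large $m$.*

**(a)** *If the integer $r\ge1$ satisfies (2), there are rankings of $m$ items on which every uniform ex-post WSD-PROP1 lottery $R$ has $\operatorname{env}(R)\ge c\,m^{1/r}$.*

**(b)** *There are rankings of $m$ items on which every uniform lottery $R$ over strict allocations has $\operatorname{env}(R)\ge c\,m$. This includes every lottery that the Uniform Lottery Algorithm can return.*

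*Proof.* Use the rankings constructed above. For $s$ of level $\ell$, put
$$V(s)=(-\sigma_\ell-\Gamma(s))^+.$$
Let $v_\ell$ be the largest value of $\mathbb EV(s)$ on level $\ell$. By Proposition 3.3, $v_1=0$.

Let $s$ have level $\ell+1$, and put $u=-\sigma_\ell-\Gamma(s)$. Averaging over the $K$ children $s'$ of $s$ gives
$$u=\frac1K\sum_{s'}\big(-\sigma_\ell-\Gamma(s')\big)+\frac{W(s)}K\ \le\ \frac1K\sum_{s'}V(s')+\frac{|W(s)|}K. \tag{5}$$

Since $s$ is aligned, $\Gamma(s)\in\gamma+\mathbb Z$ for some $\gamma$ in the interval (4). There are two cases.

- If $\Gamma(s)\ge\gamma+1$, then $\Gamma(s)\ge-\sigma_\ell+h=-\sigma_{\ell+1}$. So $V(s)=0$.
- If $\Gamma(s)\le\gamma$, then $u\ge\varepsilon$. So $V(s)=u+h\le(1+1/\varepsilon)u$.

In both cases $V(s)\le(1+1/\varepsilon)u^+$. By (5) and Proposition 3.4,
$$v_{\ell+1}\le\Big(1+\frac1\varepsilon\Big)\Big(v_\ell+\frac{24\operatorname{env}(R)}K\Big).$$
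It follows that $v_{r+1}\le24r(1+1/\varepsilon)^r\operatorname{env}(R)/K$.

Since $R$ is uniform, $\mathbb E\,\Gamma(\text{root})=0$. Hence $v_{r+1}\ge-\sigma_{r+1}>0$, and therefore
$$\operatorname{env}(R)\ \ge\ \frac{-\sigma_{r+1}}{24r(1+1/\varepsilon)^r}\,K\ =\ \Omega(m^{1/r}).\qquad∎$$

**Corollary 3.6.** *For fixed entitlements and suitable rankings, every uniform ex-post WSD-PROP1 lottery has expected envy*

1. *$\Omega(m)$, if some three agents with total entitlement $w$ all have $q_j>7/w$;*
2. *$\Omega(\sqrt m)$, if $n\ge9$;*
3. *$\Omega(m^{1/6})$, if $n\ge5$.*

*Proof.* For the first part, label the three agents $1,2,3$. Then
$$\frac3{q_1}+\frac2{q_2}+\frac2{q_3}+\sum_{j\ge4}\frac1{q_j}\ <\ w+\sum_{j\ge4}\alpha_j=1,$$
which is (2) with $r=1$.

For the other parts, label the agents so that $q_1\ge\dots\ge q_n$. Since $\sum_j1/q_j\le1$, we have
$$\frac2{q_1}+\frac1{q_2}+\frac1{q_3}\le\sum_{j\le4}\frac1{q_j}\le\frac4n.$$
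So (2) holds whenever $r(n-4)>n$. Take $r=2$ for $n\ge9$ and $r=6$ for $n\ge5$. ∎

The first part covers every vector with three irrational entries, and hence almost every vector. For three agents, it also covers every rational vector whose denominators are all at least $8$.

## 4 Beyond One Item: Sublinear Envy via Matchings

We now show that the linear bound fails for WSD-PROP2. We round the slot graph while preserving a small number of equations that control envy. This gets stuck on long alternating paths, as in Example 3.1. We shorten those paths by letting two slots of the same agent exchange load. The exchanges take place on disjoint parts of her ranking, so together they cost her only one item.

**Random steps.** Let $y$ be the vector of edge weights, and let $z\ne0$ be supported on edges of fractional weight. The line $\{y+tz\}$ meets the unit cube in a line segment. A *random step along $z$* moves to one of its two endpoints, with probabilities chosen so that the mean is $y$. At least one more weight becomes integral.

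**Lemma 4.1.** *Let $x$ be a fractional allocation with $f$ fractional entries, and let $k\ge1$ be an integer. There is a random fractional allocation $x'$ with $\mathbb Ex'=x$ that always has the following properties.*

1. *It has at most $55f/k+2n$ fractional entries.*
2. *$\lfloor x_i(P)\rfloor-1\le x_i'(P)\le\lceil x_i(P)\rceil+1$ for every $i$ and every prefix $P$ of $\pi_i$.*
3. *$|x_j'(P)-x_j(P)|\le nk^2$ for all $i,j$ and every prefix $P$ of $\pi_i$.*

*Proof.* We change the weights of the slot graph of $x$ only by random steps, so $\mathbb Ex'=x$.

For each pair $i,j$, order the fractional entries of agent $j$ by $\pi_i$. Cut them into consecutive blocks of $nk^2$ entries, with a smaller remainder. We keep the sum of every full block fixed. This gives $N\le f/k^2$ *block equations*, and they imply property 3.

*Threads.* The *live graph* consists of the edges of fractional weight and their endpoints. As long as all loads are integers, it has no vertex of degree one.

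Its edges split into *threads*. A thread is a maximal path, possibly with equal ends, whose inner vertices have degree two. A component that is a cycle counts as one thread, with both ends at an arbitrary vertex. Weights along a thread alternate between some $\theta$ and $1-\theta$. So under a step that preserves loads, all edges of a thread become integral together.

The live graph is bipartite. The vectors on its edges that preserve all loads therefore form a space whose dimension is the cycle rank (edges minus vertices plus components). To *reduce* means to take random steps that preserve the loads and the block equations, for as long as this is possible. Afterwards the cycle rank is at most $N$.

A component of cycle rank $c\ge2$ has at most $3(c-1)$ threads, as one sees by suppressing its vertices of degree two. A component of cycle rank $1$ has one thread. Hence a reduced graph has at most $3N$ threads.

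*Step 1: merging slots.* To *merge* two slots of an agent is to identify them into one vertex of load $2$. The boundaries between her consecutive slots are called *gaps*. A merge *uses* all gaps between its two slots. We need two further terms.

- An unmerged live slot is *deep* if it is an inner vertex of a thread with at least $k$ edges of the thread on each side.
- Two unmerged live slots of one agent are *neighbours* if no unmerged live slot and no used gap lies between them.

First reduce. Then, while there are two deep neighbours that lie on different threads or at least $k$ edges apart along one thread, merge them and reduce again.

Let $\mu$ be the number of merges. Let $e$ and $\nu$ be the current numbers of live edges and live vertices, and let $\tau$ be the number of threads with fewer than $k$ edges. Consider the potential
$$\Psi=\frac ek+\tau-(e-\nu).$$
A merge lowers $\nu$ by one and creates no thread with fewer than $k$ edges. So it lowers $\Psi$ by at least one.

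A random step deletes whole threads. Deleting the edges and inner vertices of one thread lowers $e-\nu$ by one, and lowers $e/k+\tau$ by at least one. Discarding isolated vertices and concatenating the surviving threads cannot raise $\Psi$. So random steps do not raise $\Psi$.

After the first reduction, $\Psi\le2f/k+3N$, because $e\ge\nu$. After every reduction, $\Psi\ge-N$. Therefore
$$\mu\le2f/k+4N\le6f/k.$$

*Step 2: forming short segments.* A *run* is a maximal sequence of deep slots of one agent, in slot order, in which consecutive members are neighbours. Since Step 1 has ended, each run lies on a single thread, and consecutive members are fewer than $k$ edges apart.

At most $6Nk\le6f/k$ unmerged live slots are not deep. Each of them causes at most one break between runs. So does each merge, since no unmerged live slot lies between its two slots. Hence there are at most $n+12f/k$ runs.

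Walk along each thread from one end to the other. On reaching a deep slot $a$, do the following.

- Let $a'$ be the member of the run of $a$ that lies furthest along the thread.
- Go through the run from $a$ to $a'$. Record $a$, and then each slot that lies further along the thread than all slots recorded before it. This gives $a=a_0,a_1,\dots,a_t=a'$, possibly with $t=0$.
- Call the part of the thread from $a_{l-1}$ to $a_l$ a *segment*, for $l=1,\dots,t$.
- Resume the walk with the edge after $a'$.

The slot visited just before $a_l$ in the run lies no further along the thread than $a_{l-1}$. So every segment has fewer than $k$ edges. The segments are edge-disjoint, and each run is processed at most once.

Say that a segment *uses* the gaps between its two end slots. The slots $a_0,\dots,a_t$ are monotone in slot order. Different runs span disjoint sets of gaps, and no merge has used any of them. Thus **every gap is used by at most one merge or segment.**

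We count the live edges outside the segments according to their slot endpoints.

- At most $6Nk\le 6f/k$ meet unmerged slots that are not deep, since each such edge is among the first or last $k$ edges of a thread.
- At most $4\mu\le24f/k$ meet merged vertices.
- At most two per run meet deep slots, namely the edge before $a$ and the edge after $a'$. This gives at most $2n+24f/k$.

The total is at most $54f/k+2n$.

*Step 3: rounding the segments.* Alternately adding and subtracting a number along a segment changes only the loads of its two end slots. It changes them by opposite amounts. The weights stay in $[0,1]$, so the total amount has absolute value at most $1$. All edges of the segment become integral together.

While more than $N$ segments are fractional, some non-zero combination of these moves preserves the block equations, and we take a random step along it. At most $Nk\le f/k$ segment edges remain fractional. This proves property 1.

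Finally, consider the total load of the first $\ell$ slots of an agent. It can differ from $\ell$ only through a merge or segment that uses the gap after slot $\ell$, and there is at most one of these. A segment changes the total by at most $1$. So does a merge, since each of its two slots has load in $[0,2]$. Lemma 2.5 with $c=1$ gives property 2. ∎

Repeating this rounding gives the following lottery.

> **Algorithm 1.** A uniform WSD-PROP$p$ lottery.
>
> 1. Set $x_{i,b}=\alpha_i$ for all $i,b$, and set $\kappa=\lceil m^{1/(p+1)}\rceil$.
> 2. Repeat $p-1$ times: replace $x$ by the allocation $x'$ of Lemma 4.1, with $k=110\kappa$.
> 3. In the slot graph of $x$, take random steps along alternating cycles until all weights are integral. Return the resulting allocation.

**Theorem 4.2.** *For every instance of goods or of chores and every integer $p\ge1$, Algorithm 1 defines a uniform ex-post WSD-PROP$p$ lottery. In every outcome, the envy between any two agents under any normalized respecting valuation is at most*
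$$C\,\frac{np}{\alpha_{\min}}\,m^{2/(p+1)},$$
*where $C$ is an absolute constant.*

*Proof.* Step 3 is possible because a non-empty live graph has minimum degree two, and so contains a cycle. All steps preserve the mean, so the lottery is uniform.

Let $P$ be a prefix of $\pi_i$. Apply Lemma 4.1(2) to each repetition, and Lemma 2.5 with $c=0$ to Step 3. This gives
$$\lfloor\alpha_i|P|\rfloor-(p-1)\ \le\ |X_i\cap P|\ \le\ \lceil\alpha_i|P|\rceil+(p-1).$$
Hence $|d_i(P)|<p$, and the outcome is WSD-PROP$p$ by Lemma 2.2.

Each repetition takes the number of fractional entries from $f$ to at most $f/(2\kappa)+2n$. So at most $nm/\kappa^{p-1}+4n\le n\kappa^2+4n$ of them reach Step 3. By Lemma 4.1(3), every agent $j$ satisfies
$$|d_j(P)|\ \le\ D:=(p-1)n(110\kappa)^2+n\kappa^2+4n.$$
The envy of agent $i$ is thus at most $2D/\alpha_{\min}$ under the indicator of any prefix of $\pi_i$. The same bound follows for every normalized $\pi_i$-respecting valuation. Since $\kappa\le2m^{1/(p+1)}$, this proves the theorem. ∎

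An outcome can be sampled with polynomially many arithmetic operations and biased coin flips. For fixed entitlements, $p=2$ gives envy $O(m^{2/3})$. Taking $p=\lceil\log_2m\rceil$ recovers the logarithmic bound of Bohus's method.

## 5 Conclusion

The uniform lottery of [1] is ex-post WSD-PROP1. For three or more agents and almost all entitlements, we have shown that every lottery with these two properties has worst-case expected envy $\Theta(m)$. Allowing a second item makes the envy sublinear, and allowing more items drives the exponent to zero.

Three questions remain open:

- For $n\ge9$ equally entitled agents, the best possible envy under WSD-PROP1 lies between $\Omega(\sqrt m)$ and $O(m)$. What is its order?
- Condition (2) fails for some vectors with three or four agents, including equal entitlements. There our lower bound covers only strict allocations. Does a polynomial bound hold for all WSD-PROP1 allocations?
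- We have no polynomial lower bound for $p\ge2$. Is WSD-PROP2 compatible with polylogarithmic envy in a uniform lottery?
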